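# Adaptive Simultaneous Confidence Intervals of Optimal Order at Each Function of a Self-Similar Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We build wavelet simultaneous confidence intervals for a density, or for a Gaussian regression function of regularity at least $1/2$. We work under a general self-similarity assumption: the wavelet coefficients lie below an envelope which decays geometrically along the dyadic tree and is a known monotone Lipschitz function of their moduli. The level is at least $\gamma$ for every sample size. If $\gamma>1/2$, the expected diameter is, up to a constant, the smallest possible at each function of the class (bounded away from zero in the density model). Under a local form of the assumption, the factor $\log n$ of the usual rate is replaced by the entropy of the set of singularities. For finitely many cusps of order $s$, the diameter is then of order $n^{-s/(1+2s)}$.

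## 1 Introduction

The diameter of a confidence procedure, valid on a class $\mathcal F$, can be judged in two ways:

- by its largest value over the functions of a given regularity,
- or function by function, against the best value which any procedure valid on $\mathcal F$ achieves at that function.

The second criterion is more demanding, since the competitor may be designed for the function in question. It was developed by Cai, Low and Xia (2013) for pointwise intervals under shape constraints. We study it here under self-similarity, for families of intervals such that

$$P_f\big(f(x)\in I(x),\ \forall x\in[0,1]\big)\ge\gamma\qquad\text{for all } f\in\mathcal F. \tag{1}$$

Such a family is called a band of level $\gamma$ on $\mathcal F$.

Under the first criterion, the optimal diameter for a known regularity $s$ is $r_n(s)=(\log n/n)^{s/(1+2s)}$ (Hall and Titterington, 1988). Adaptation to $s$ requires a further assumption (Low, 1997). Following Picard and Tribouley (2000), Tribouley (2004) assumes that a large wavelet coefficient occurs at most $\rho_n$ levels below the optimal resolution level. With a wavelet having $N$ vanishing moments, she obtains asymptotic level $\gamma$ and the diameter $2^{(N+1/2)\rho_n}r_n(s)$.

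Giné and Nickl (2010) obtained coverage uniformly over self-similar classes. Bull (2012) and Chernozhukov, Chetverikov and Kato (2014) reached the rate $r_n(s)$ without loss, and Armstrong (2021) found the optimal dependence on the self-similarity constant. Under local self-similarity conditions, Patschkowski and Rohde (2019) and Ročková and Rousseau (2021) obtained the local version of $r_n(s)$ up to a diverging factor. All these bounds are expressed through a regularity index, and all contain the factor $\log n$, which is usually regarded as the price of simultaneity.

We describe a self-similarity assumption by a *rule*, which computes from the wavelet coefficients of $f$ an envelope for these same coefficients. The rule must be known, monotone and Lipschitz, and the envelope must decay along the tree at rates lying between two fixed geometric rates. It is otherwise arbitrary. In the regression model, the slower rate must correspond to a regularity of at least $1/2$. Our results are the following.

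First, let $v^*_{j,m}$ be the $m$-th largest value of the envelope of $f$ at level $j$. We construct one band, satisfying (1) for every $n$, whose expected diameter at each $f$ is at most a constant times

$$W_n(f)=\max_{j,m}\ \min\Big\{v^*_{j,m},\ \sqrt{2^j\log(1+m)/n}\Big\}.$$

If $\gamma>1/2$, no band of level $\gamma$ on the class does better in order, at any $f$ (bounded away from zero in the density model). For local rules, the same band is also asymptotically optimal in order on each fixed dyadic interval, up to an arbitrarily small enlargement of that interval.

Second, consider an explicit local rule, and functions having singularities of exact order $s$ on a compact set $Z$ and smooth elsewhere. The optimal diameter is then $(H_n/n)^{s/(1+2s)}$, where $H_n$ is the entropy of $Z$ at the scale $n^{-1/(1+2s)}$. This is $o(r_n(s))$ whenever $Z$ has box dimension zero. For finite $Z$, neither simultaneity nor adaptation costs a logarithm.

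Third, the assumptions of Tribouley (2004) are covered by a particular rule. For $\rho_n$ proportional to $\log\log n$, her factor $2^{(N+1/2)\rho_n}$ is reduced to $2^{\rho_n/2}$.

The idea of bounding the bias from estimated coefficients comes from the works quoted above, especially Bull (2012) and Armstrong (2021). Rules are close in spirit to the polished tail condition of Szabó, van der Vaart and van Zanten (2015). Our lower bound uses the classical mixture argument, as in Hoffmann and Nickl (2011). The new ingredient is an iteration which halves the estimation error at each step and pays a multiplicity correction only for the coefficients not yet known to be small.

Section 2 gives the models and the assumptions, and Section 3 the construction and the results. Auxiliary lemmas are collected in Section 4 and the proofs in Section 5.

## 2 Models and Assumptions

### 2.1 Models and notation

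Let $n\ge2$ and $0<\gamma<1$. In the regression model we observe

$$Y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$

with $\sigma>0$ known and $\epsilon_i$ independent standard Gaussian variables. In the density model we observe an i.i.d. sample $X_1,\dots,X_n$ with density $f$ on $[0,1]$. The length of an interval $U$ is $|U|$, with $|\emptyset|=0$. The coverage events and the suprema associated with a band are assumed measurable.

We use a Lipschitz wavelet basis of $[0,1]$ as constructed by Cohen, Daubechies and Vial (1993), with coarsest level $j_0$. Let

$$\Lambda=\{(j,k):j\ge j_0,\ 0\le k<2^j\}.$$

An index $\lambda=(j,k)$ has level $|\lambda|=j$ and cell $\Delta_\lambda=[k2^{-j},(k+1)2^{-j}]$. The indices of level $j_0$ are the *roots*. Any other index has a parent $\lambda^-=(j-1,\lfloor k/2\rfloor)$. An index counts among its own ancestors.

We need the following standard properties, where $L\ge1$ is an integer.

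- For each $j\ge j_0$, the $\phi_\lambda$ with $|\lambda|=j$ and the $\psi_\lambda$ with $|\lambda|\ge j$ form an orthonormal basis of $L_2[0,1]$.
- The $\psi_\lambda$ are orthogonal to the polynomials of degree less than $N$.
- For $|\lambda|=j$, the functions $\phi_\lambda,\psi_\lambda$ are bounded by $L2^{j/2}$, have Lipschitz constant at most $L2^{3j/2}$, and vanish outside $\tilde\Delta_\lambda=\{x\in[0,1]:\operatorname{dist}(x,\Delta_\lambda)\le L2^{-j}\}$.

Note that $\tilde\Delta_\lambda\subset\tilde\Delta_{\lambda^-}$. A point belongs to at most $2L+2$ sets $\tilde\Delta_\lambda$ of a given level. Hence $\sum_k2^{-j/2}|\phi_{j,k}|$ and $\sum_k2^{-j/2}|\psi_{j,k}|$ are bounded by $L_1=L(2L+2)$.

### 2.2 Estimation of $f$

We normalize the coefficients for the supremum norm:

$$a_\lambda=2^{|\lambda|/2}\int f\phi_\lambda,\qquad \theta_\lambda=2^{|\lambda|/2}\int f\psi_\lambda .$$

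In the density and regression models respectively, we put

$$\hat\theta_\lambda=\frac{2^{|\lambda|/2}}n\sum_{i=1}^n\psi_\lambda(X_i),\qquad \hat\theta_\lambda=2^{|\lambda|/2}\sum_{i=1}^nY_i\int_{(i-1)/n}^{i/n}\psi_\lambda .$$

We define $\hat a_\lambda$ in the same way with $\phi_\lambda$. The projection of $f$ at level $j$ and its estimator are

$$f_j=\sum_ka_{j,k}2^{-j/2}\phi_{j,k},\qquad \hat f_j=\sum_k\hat a_{j,k}2^{-j/2}\phi_{j,k}.$$

### 2.3 Functional assumptions

Fix $M>0$, $K\ge0$ and $0<s_0\le S$. **In the regression model we always assume $s_0\ge1/2$.** A *rule* is a family $\Gamma=(\Gamma_\lambda)_{\lambda\in\Lambda}$ of functions of a nonnegative array $u=(u_\mu)_{\mu\in\Lambda}$, with three properties.

- **Assumption $R_1$.** Each $\Gamma_\lambda$ is a nondecreasing function of finitely many coordinates.
- **Assumption $R_2$.** $|\Gamma_\lambda(u)-\Gamma_\lambda(u')|\le K\sup_\mu|u_\mu-u'_\mu|$.
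- **Assumption $R_3$.** $\Gamma_\lambda=M$ at the roots, and $2^{-S}\Gamma_{\lambda^-}\le\Gamma_\lambda\le2^{-s_0}\Gamma_{\lambda^-}$ elsewhere.

The *envelope* of $f$ is $v_\lambda=\Gamma_\lambda(|\theta|)$, where $|\theta|=(|\theta_\mu|)_\mu$. The class associated with the rule is

$$\mathcal F(\Gamma)=\big\{f\text{ continuous}:\ |a_\lambda|\le M\text{ at the roots},\ \ |\theta_\lambda|\le v_\lambda\text{ for all }\lambda\big\}.$$

In the density model, only the densities of this class are considered.

Any family $G$ satisfying $R_1$ and $R_2$ *generates* a rule, by $\Gamma_\lambda=M$ at the roots and

$$\Gamma_\lambda=\min\big\{2^{-s_0}\Gamma_{\lambda^-},\ \max(2^{-S}\Gamma_{\lambda^-},G_\lambda)\big\}. \tag{2}$$

Our main example is the rule $\Gamma^{\rm loc}$ generated, for an integer $l\ge1$, by

$$G_\lambda(u)=K\max\big\{u_\mu:\ j-l\le|\mu|<j,\ \operatorname{dist}(\Delta_\mu,\Delta_\lambda)\le2^{l-j}\big\} \tag{3}$$

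when $j=|\lambda|\ge j_0+l$, and by $G_\lambda=M$ otherwise.

For a closed dyadic interval $U$, let $D_U$ be the smallest subset of $\Lambda$ such that:

- it contains the roots and every $\lambda$ with $\tilde\Delta_\lambda\cap U\ne\emptyset$;
- with any $\lambda$, it contains its ancestors and all the indices on which $\Gamma_\lambda$ depends.

Thus $D_{[0,1]}=\Lambda$. A rule is *local, with reach $R$*, if $\operatorname{dist}(\Delta_\lambda,U)\le R2^{-|\lambda|}$ for every $U$ and every $\lambda\in D_U$ other than a root.

**Comments**

- Every class $\mathcal F(\Gamma)$ lies between two Hölder–Zygmund balls, of regularities $S$ and $s_0$. The choice $G\equiv M$ gives the larger one.
- The rule $\Gamma^{\rm loc}$ says that roughness at a fine scale must be announced, nearby, at the preceding scales. It involves no regularity index for $f$, and it allows $f$ to be polynomial on whole intervals.
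- The rule $\Gamma^{\rm loc}$ is local, with $R=\max(L,2^l+1)$. Indeed, the inequality $\operatorname{dist}(\Delta_\lambda,U)\le R2^{-|\lambda|}$ passes to the parent. It also passes to each $\mu$ in (3), since $\operatorname{dist}(\Delta_\mu,U)\le(2^l+1+R)2^{-j}\le R2^{-|\mu|}$.

Unless otherwise stated, $c,C,C'$ are positive constants depending only on $\gamma,M,K,s_0,S,\sigma$ and the basis. They do not depend otherwise on the rule, which may therefore vary with $n$.

## 3 Construction of the confidence intervals

### 3.1 Simultaneous bounds for the coefficients

Let $\kappa$ be the constant of Lemma 2 below, and let $d\ge0$ be the smallest integer with $2^{s_0d}\ge2K+1$. Put

$$L_2=\frac{L_1}{1-2^{-s_0}},\qquad L_3=(4L+3)2^{d+2},\qquad Q=\log_2\frac{32L_3}{1-\gamma}.$$

Let $\mathcal U$ be the set of closed dyadic intervals $U\subset[0,1]$ with $|U|\ge1/n$, and fix $U\in\mathcal U$. A finite set $A\subset\Lambda$ is *affordable at accuracy $w$* if, at each level $j$ where $A$ has $m\ge1$ elements,

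$$2^{d+2}Q\kappa\ 2^j\log\frac{1+m}{|U|}\le nw^2. \tag{4}$$

This property is preserved when $A$ decreases or $w$ increases.

Let $w_i=M2^{-i-1}$. Start from $u^0_\lambda=M$ for $\lambda\in D_U$. Step $i=1,2,\dots$ is as follows.

1. Compute $v^i_\lambda=\Gamma_\lambda(u^{i-1})$ for $\lambda\in D_U$, and put $A_i=\{\lambda\in D_U:v^i_\lambda>2w_i\}$.
2. If $A_i$ is not affordable at accuracy $w_i$, stop and put $\hat\imath=i-1$.
3. Otherwise put $u^i_\lambda=|\hat\theta_\lambda|+w_i$ on $A_i$ and $u^i_\lambda=v^i_\lambda$ on $D_U\setminus A_i$, and continue.

By $R_3$, the set $A_i$ is finite and contains the roots. So the algorithm stops.

**Proposition 1** *Let $\Gamma$ be a rule and $f\in\mathcal F(\Gamma)$. With probability at least $\gamma$, for all $U\in\mathcal U$ and all $0\le i\le\hat\imath$,*

$$|\theta_\lambda|\le u^i_\lambda\le|\theta_\lambda|+2w_i\qquad\text{for all }\lambda\in D_U. \tag{5}$$

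### 3.2 Simultaneous confidence intervals for the function $f$

Let $x\in U$. If $\hat\imath=0$, put $I_U(x)=[-(L_1+L_2)M,(L_1+L_2)M]$. Otherwise, let $\hat\jmath(x)$ be the first level at which no $\lambda\in A_{\hat\imath}$ satisfies $x\in\tilde\Delta_\lambda$, and put

$$I_U(x)=\Big[\hat f_{\hat\jmath(x)}(x)-(L_1+2L_2)w_{\hat\imath},\ \hat f_{\hat\jmath(x)}(x)+(L_1+2L_2)w_{\hat\imath}\Big].$$

The band is

$$I(x)=\bigcap_{U\in\mathcal U,\ x\in U}I_U(x).$$

**Theorem 1** *For every rule $\Gamma$ and every $n\ge2$, the band $I$ has level $\gamma$ on $\mathcal F(\Gamma)$.*

Let $v^*_{j,m}(U)$ be the $m$-th largest of the numbers $v_\lambda$ with $\lambda\in D_U$ and $|\lambda|=j$. Define

$$W_n(f,U)=\max_{j,m}\ \min\Big\{v^*_{j,m}(U),\ \Big(\frac{2^j}n\log\frac{1+m}{|U|}\Big)^{1/2}\Big\}, \tag{6}$$

and $W_n(f)=W_n(f,[0,1])$. The maximum is attained, by $R_3$.

**Theorem 2** *For every rule $\Gamma$, every $f\in\mathcal F(\Gamma)$, $n\ge2$ and $t\ge1$,*

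$$P_f\Big(\sup_{x\in U}|I(x)|\le Ct\,W_n(f,U),\ \forall U\in\mathcal U\Big)\ge1-e^{-t^2}.$$

*In particular, $E_f\sup_{x\in U}|I(x)|\le C'\,W_n(f,U)$.*

The lower bound holds at each function separately.

**Theorem 3** *Let $\Gamma$ be a rule, $\tilde I$ any band of level $\gamma$ on $\mathcal F(\Gamma)$, and $f\in\mathcal F(\Gamma)$. In the density model, assume $f\ge m_f>0$. Let $\eta>0$, and let $\mathcal A$ be a set of $m\ge1$ indices whose cells have disjoint interiors. Then*

$$P_f\Big(\exists\lambda\in\mathcal A:\ \sup_{x\in\Delta_\lambda}|\tilde I(x)|\ge c\min\Big\{v_\lambda,\sqrt{2^{|\lambda|}\log(1+m)/n}\Big\}\Big)\ge2\gamma-1-\eta,$$

*where $c$ depends also on $\eta$ and $m_f$.*

Together, these theorems give the main result.

**Theorem 4** *Let $\gamma>1/2$, and let $\Gamma$, $\tilde I$ and $f$ be as in Theorem 3. The constant $C'$ below depends also on $m_f$.*

*(i) For every $n\ge2$,*

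$$E_f\sup_{x\in[0,1]}|I(x)|\ \le\ C\,W_n(f)\ \le\ C'\,E_f\sup_{x\in[0,1]}|\tilde I(x)|.$$

*(ii) Suppose that $\Gamma$ is local with reach $R$. For every dyadic interval $U$ and every $\delta>0$ there is $n_0$, not depending on $f$ or $\tilde I$, such that for $n\ge n_0$*

$$E_f\sup_{x\in U}|I(x)|\ \le\ C'\sqrt{\log_2(2/|U|)}\ \ E_f\sup_{\operatorname{dist}(x,U)\le\delta}|\tilde I(x)|.$$

**Comments**

- Theorems 1 and 2 need no lower bound on the density, and they hold up to the endpoints of $[0,1]$.
- The rule is part of the model and must be known. Some knowledge of this kind is necessary (Armstrong, 2021). Unlike Bull (2012), we also need the upper bound $M$. We have not tried to optimize the constants.
- For a local rule, Theorem 2 gives a bound at each point. Let $V_j(x)$ be the largest $v_\lambda$ with $|\lambda|=j$ and $\operatorname{dist}(\Delta_\lambda,x)\le(R+2)2^{-j}$. On the event of Theorem 2, for all $x$ and all $j_0\le j\le\log_2n$,
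$$|I(x)|\le Ct\big(V_j(x)+\sqrt{2^j\log n/n}\big).$$
To see this, take $U\ni x$ with $|U|<2/n$. In (6), bound the terms of level at least $j$ by $V_j(x)$, using $R_3$, and bound the other terms by their second entry.

### 3.3 Two applications

Let $Z\subset[0,1]$ be compact and nonempty, and let $s_0\le s<S$. Consider the following assumptions, for constants $c_1,C_1>0$ and an integer $l_0\ge1$.

- **Assumption $S_1$.** $|a_\lambda|\le C_1$ at the roots, and $|\theta_\lambda|\le C_1b_\lambda$ for all $\lambda$, where
$$b_\lambda=2^{-|\lambda|s}\big(1+2^{|\lambda|}\operatorname{dist}(\Delta_\lambda,Z)\big)^{s-S}.$$
- **Assumption $S_2$.** For all $x\in Z$ and $j\ge j_0+l_0$, there is $\mu$ with $j-l_0\le|\mu|<j$, $\operatorname{dist}(\Delta_\mu,x)\le2^{l_0-j}$ and $|\theta_\mu|\ge c_12^{-js}$.

Let $Z_j$ be the set of indices of level $j$ whose cell meets $Z$. Put

$$j_n=\Big\lfloor\frac{\log_2n}{1+2s}\Big\rfloor,\qquad H_n=\log_2(1+\#Z_{j_n}).$$

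**Corollary 1** *Assume $S_1$ and $S_2$, and use the rule $\Gamma^{\rm loc}$ with $M\ge2^SC_1$, $K\ge2^SC_1/c_1$ and $l>l_0$. Then $f\in\mathcal F(\Gamma^{\rm loc})$ and, as $n\to\infty$,*

$$W_n(f)\asymp(H_n/n)^{s/(1+2s)}.$$

*Suppose that $S\le N$ is an integer and $s_0\le s<1$. Then $S_1$ and $S_2$ hold, for suitable $c_1,C_1,l_0$ and $Z=\{x_1,\dots,x_q\}$, for every function*

$$f(x)=g(x)+\sum_{r=1}^q\alpha_r|x-x_r|^s \tag{7}$$

*with $g\in C^S[0,1]$, $\alpha_r\neq0$ and distinct $x_r\in[0,1]$. In this case $W_n(f)\asymp n^{-s/(1+2s)}$.*

**Comments**

- The band uses neither $s$ nor $Z$. The entropy $H_n$ is of order $1$ for a finite set, $\log\log n$ for $Z=\{0\}\cup\{2^{-r}:r\ge0\}$, and $\log n$ for an interval or the Cantor set.
- Every $Z$ occurs. For small $\varepsilon>0$, the function $1+\varepsilon\sum_j\sum_{\lambda\in Z_j}2^{-j(s+1/2)}\psi_\lambda$ is a positive density satisfying $S_1$ and $S_2$.
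- The gain requires an assumption which distinguishes positions. If $\Gamma_\lambda$ is the same for all $\lambda$ of a given level and $f\in\mathcal F(\Gamma)$ satisfies $S_2$, then $v_\lambda\ge c2^{-|\lambda|s}$ everywhere, so $W_n(f)\ge c\,r_n(s)$. Corollary 1 therefore agrees with the known worst-case lower bounds.
- The class $\mathcal F(\Gamma^{\rm loc})$ differs from the local classes of Patschkowski and Rohde (2019) and Ročková and Rousseau (2021). We claim no inclusion between them.

We now turn to the assumptions of Tribouley (2004), read in our basis. Write $\beta_{j,k}=\int f\psi_{j,k}$. Fix $M_1,M_2>0$ and $J_0\ge j_0$, and let $\rho\ge0$ be an integer.

- **Assumption $A_1$.** $|\beta_{j,k}|\le M_12^{-j(s+1/2)}$ for all $(j,k)$, and $|a_\lambda|\le M$ at the roots.
- **Assumption $A_2$.** For each integer $J$ with $J_0+\rho\le J\le\log_2n$, there is $(j,k)$ with $J-\rho\le j\le J$ and $|\beta_{j,k}|\ge M_22^{-J(s+1/2)}$.

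**Corollary 2** *Let $M\ge M_1$, $S\ge s_0+1$ and $\rho\le\sqrt{\log n}$. There is a rule with $K=1$, not depending on $s$, whose class contains every continuous $f$ satisfying $A_1$ and $A_2$ for some $s\in[s_0,S-1]$. For such $f$ and $n$ large enough,*

$$E_f\sup_{x\in[0,1]}|I(x)|\le C\,2^{\rho/2}\,(\log n/n)^{s/(1+2s)},$$

*where $C$ depends also on $M_1$ and $M_2$.*

**Comments**

- Tribouley (2004) imposes her second assumption for every sample size, hence at every large level $J$. If $\rho_n=p\log_2\log n$, this gives $A_2$ with $\rho=\rho_n+O(1)$. With $s_0=1/2$ and $S=N+1$, her loss $(\log n)^{p(N+1/2)}$ becomes $(\log n)^{p/2}$. The level holds for each $n$, and the condition $M_2>M_1$ is not needed.
- For fixed $\rho$, the factor $2^{\rho/2}$ is not new. It corresponds to the factor $\varepsilon^{-1/(1+2s)}$ of Armstrong (2021), with $\varepsilon\asymp2^{-\rho(s+1/2)}$.

## 4 Preliminaries

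### 4.1 Bias and oscillation

**Lemma 1** *Let $f\in\mathcal F(\Gamma)$. If $v_\lambda\le t$ for all $\lambda$ of level $j$ with $x\in\tilde\Delta_\lambda$, then $|f(x)-f_j(x)|\le L_2t$. In particular, $\|f\|_\infty\le(L_1+L_2)M$.*

**Proof.** If $|\mu|\ge j$ and $x\in\tilde\Delta_\mu$, the ancestor $\lambda$ of $\mu$ at level $j$ satisfies $x\in\tilde\Delta_\lambda$. By $R_3$, $|\theta_\mu|\le2^{-s_0(|\mu|-j)}t$. Summing the wavelet series gives the first bound. The second is the case $j=j_0$. ∎

We also record a consequence of the Lipschitz property of the basis. Let $h=|x-y|$, and let $\tau_j$ be the largest $|\theta_\mu|$ such that $|\mu|=j$ and $\tilde\Delta_\mu$ contains $x$ or $y$. If $f$ is the sum of its uniformly convergent wavelet series, then

$$|f(x)-f(y)|\le Ch\max_k|a_{j_0,k}|+C\sum_{j\ge j_0}\min(1,2^jh)\,\tau_j. \tag{8}$$

### 4.2 Exponential inequality

**Lemma 2** *There is $\kappa$, depending only on $M,s_0,\sigma$ and the basis, such that for all $f\in\mathcal F(\Gamma)$, $\lambda\in\Lambda$ and $0<t\le M$,*

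$$P_f\big(|\hat\theta_\lambda-\theta_\lambda|>t\big)\le2\exp\Big(-\frac{nt^2}{\kappa2^{|\lambda|}}\Big).$$

*The same bound holds for $\hat a_\lambda-a_\lambda$.*

**Proof.** The two cases are identical. Let $j=|\lambda|$.

In the density model, the centered summands $2^{j/2}\psi_\lambda(X_i)-\theta_\lambda$ are bounded by $2L2^j$ and have variance at most $2^j\|f\|_\infty$. Bernstein's inequality bounds the probability by

$$2\exp\Big(-\frac{nt^2}{2^j(2\|f\|_\infty+4Lt/3)}\Big).$$

By Lemma 1, we may take $\kappa=2(L_1+L_2)M+4LM/3$.

In the regression model, $\hat\theta_\lambda$ is Gaussian, with variance at most $\sigma^22^j/n$ by the Cauchy–Schwarz inequality. Its mean is $2^{j/2}\int\bar f\psi_\lambda$, where $\bar f=f(i/n)$ on $((i-1)/n,i/n]$. Since $s_0\ge1/2$, (8) gives $\|\bar f-f\|_\infty\le Cn^{-1/2}$. As $2^{j/2}\|\psi_\lambda\|_1\le\sqrt{2L+1}$, the bias is at most $Bn^{-1/2}$ for a constant $B$.

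Take $\kappa=\max(8\sigma^2,6B^2)$. If $t\le2Bn^{-1/2}$, the claimed bound is at least $2e^{-2/3}>1$. Otherwise the bias is at most $t/2$, and the Gaussian tail bound gives the result. ∎

### 4.3 Comparison lemma

**Lemma 3** *Let $\Gamma$ be generated by $G$, and let $u$ and $p$ be nonnegative arrays.*

*(a) If $p_\lambda\le M$ at the roots and $p_\lambda\le\min\{2^{-s_0}p_{\lambda^-},\max(2^{-S}p_{\lambda^-},G_\lambda(u))\}$ elsewhere, then $\Gamma(u)\ge p$.*

*(b) If $p_\lambda\ge M$ at the roots and $p_\lambda\ge\max(2^{-S}p_{\lambda^-},G_\lambda(u))$ elsewhere, then $\Gamma(u)\le p$.*

**Proof.** Both statements follow from (2) by induction on the level. ∎

## 5 Proofs

### 5.1 Proof of Proposition 1

Fix $f\in\mathcal F(\Gamma)$ and $U\in\mathcal U$. We compare the random sets $A_i$ with deterministic ones.

#### 5.1.1 The favourable events

For $i\ge1$, let

$$B_i=\{\lambda\in D_U:v_\lambda>2w_i\},$$

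and let $m_{i,j}$ be the number of its elements at level $j$. These sets are finite, increase with $i$, contain the roots and are closed under taking parents. Hence there is an integer $i^*\ge0$ such that $B_i$ is affordable at accuracy $w_i$ exactly when $i\le i^*$.

Let $B_i^+$ be the set of $\lambda\in\Lambda$ for which some $\mu\in B_i$ satisfies

$$|\mu|\le|\lambda|\le|\mu|+d+1,\qquad\tilde\Delta_\lambda\cap\tilde\Delta_\mu\ne\emptyset.$$

A given $\mu$ accounts for at most $(2L+1)(2^e+1)+1\le(4L+3)2^e$ indices at level $|\mu|+e$. So it accounts for at most $L_3$ indices in all.

For an integer $g\ge0$, let $\Omega_U(g)$ be the event

$$|\hat\theta_\lambda-\theta_\lambda|\le w_i\ \text{ and }\ |\hat a_\lambda-a_\lambda|\le w_i\qquad\text{for all }1\le i\le i^*-g,\ \lambda\in B_i^+.$$

Put $\Omega(g)=\bigcap_{U\in\mathcal U}\Omega_U(g)$. We claim that

$$P_f\big(\Omega(g)^c\big)\le(1-\gamma)\,2^{-Q(4^g-1)}. \tag{9}$$

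If $i^*\le g$, the event $\Omega_U(g)$ is certain. Otherwise put $y_{i,j}=nw_i^2/(\kappa2^{j+d+2})$. For $i\le i^*$ and $m_{i,j}\ge1$, condition (4) reads

$$y_{i,j}\ge Q\log\frac{1+m_{i,j}}{|U|}.$$

In particular $m_{i,j}e^{-y_{i,j}}\le1$. Let $J$ be the highest level of $B_{i^*}$. By Lemma 2,

$$P_f\big(\Omega_U(g)^c\big)\le4L_3\sum_{i\le i^*-g}\sum_{j\le J}m_{i,j}e^{-2y_{i,j}}\le4L_3\sum_{i\le i^*-g}\sum_{j\le J}e^{-y_{i,j}}.$$

Let $y=4^gQ\log(2/|U|)$. For $i=i^*-g-p$ and $j=J-q$ with $p,q\ge0$, we have

$$y_{i,j}=4^{g+p}2^q\,y_{i^*,J}\ge(1+p+q)y.$$

The double sum is thus at most $e^{-y}(1-e^{-y})^{-2}\le4e^{-y}$. Since $Q\ge2$, the definition of $Q$ gives

$$P_f\big(\Omega_U(g)^c\big)\le16L_3\big(|U|/2\big)^{4^gQ}\le\frac{1-\gamma}2\,|U|^2\,2^{-Q(4^g-1)}.$$

Finally $\sum_U|U|^2\le2$, which proves (9).

#### 5.1.2 The induction

Property (5) holds for $i=0$, because $|\theta_\lambda|\le M=2w_0$. Suppose that it holds at some step $i-1\le\hat\imath$. For $\lambda\in D_U$, the function $\Gamma_\lambda$ involves only coordinates in $D_U$. So $R_1$ and $R_2$ give

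$$v_\lambda\le v^i_\lambda\le v_\lambda+4Kw_i,\qquad\lambda\in D_U. \tag{10}$$

Thus $B_i\subset A_i$. In the other direction,

$$\text{every }\lambda\in A_i\text{ has its ancestor of level }\max(|\lambda|-d,\,j_0)\text{ in }B_i. \tag{11}$$

This is clear if the ancestor $\mu$ is a root. Otherwise $R_3$ gives $v^i_\mu\ge2^{s_0d}v^i_\lambda>(4K+2)w_i$, and (10) gives $v_\mu>2w_i$. It follows from (11) that $A_i\subset B_i^+$.

Suppose in addition that $\Omega_U(g)$ holds and $i\le\min(\hat\imath,i^*-g)$. For $\lambda\in A_i$ we have $|\hat\theta_\lambda-\theta_\lambda|\le w_i$, which yields the inequalities in (5). For $\lambda\in D_U\setminus A_i$ we have $|\theta_\lambda|\le v_\lambda\le v^i_\lambda=u^i_\lambda\le2w_i$, which yields them too. By induction,

$$\text{on }\Omega_U(g),\text{ property (5) holds for all }0\le i\le\min(\hat\imath,\,i^*-g). \tag{12}$$

On $\Omega_U(0)$ we have $\hat\imath\le i^*$. Otherwise, (5) at step $i^*$ would give $B_{i^*+1}\subset A_{i^*+1}$, where the larger set is affordable at accuracy $w_{i^*+1}$. This would contradict the definition of $i^*$. The proposition now follows from (9) and (12) with $g=0$. ∎

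### 5.2 Proof of Theorem 1

We show that on $\Omega(0)$ we have $f(x)\in I_U(x)$ for all $U\in\mathcal U$ and $x\in U$. If $\hat\imath=0$, this is Lemma 1.

Let $i=\hat\imath\ge1$ and $j=\hat\jmath(x)$. By Section 5.1.2, $i\le i^*$, and (10) and (11) hold. Let $\lambda$ be any index of level $j$ with $x\in\tilde\Delta_\lambda$. It belongs to $D_U$ and not to $A_i$, so $v_\lambda\le v^i_\lambda\le2w_i$. By Lemma 1,

$$|f(x)-f_j(x)|\le2L_2w_i.$$

Since $A_i$ contains the roots, $j>j_0$. By the definition of $j$, some $\lambda'\in A_i$ of level $j-1$ satisfies $x\in\tilde\Delta_{\lambda'}$. By (11), it has an ancestor $\mu\in B_i$ with $|\mu|\ge j-1-d$, and $x\in\tilde\Delta_\mu$. Hence every $\lambda$ as above belongs to $B_i^+$, and

$$|\hat f_j(x)-f_j(x)|\le L_1w_i.$$

The two bounds give $f(x)\in I_U(x)$. By (9), $P_f(\Omega(0))\ge\gamma$. ∎

### 5.3 Proof of Theorem 2

Fix $U$ and write $W=W_n(f,U)$. We first prove the following claim: *if a finite set $A$ has the ancestor property (11) and is not affordable at accuracy $w_i$, then $w_i\le CW$.*

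Let $j$ be a level where (4) fails, and let $m$ be the number of elements of $A$ at this level. Put $j'=\max(j-d,j_0)$ and $m'=m_{i,j'}$. The ancestor property gives $m'\ge\max(1,2^{-d}m)$. Therefore

$$nw_i^2<2^{d+2}Q\kappa\,2^j\log\frac{1+m}{|U|}\le2^{2d+2}(d+1)Q\kappa\,2^{j'}\log\frac{1+m'}{|U|}.$$

Moreover $v^*_{j',m'}(U)>2w_i$. So the term $(j',m')$ in (6) is at least $cw_i$, and the claim follows.

Now suppose that $\Omega(g)$ holds.

- If $\hat\imath<i^*-g$, then (5) holds at step $\hat\imath$, by (12). The set $A_{\hat\imath+1}$ therefore satisfies (11), and it is not affordable at accuracy $w_{\hat\imath+1}$. The claim gives $w_{\hat\imath}=2w_{\hat\imath+1}\le2CW$.
- If $\hat\imath\ge i^*-g$, then $w_{\hat\imath}\le2^{g+1}w_{i^*+1}$. The claim applies to $A=B_{i^*+1}$, which is closed under taking parents. It gives $w_{\hat\imath}\le2^{g+1}CW$.

By construction, $|I(x)|\le|I_U(x)|\le4(L_1+L_2)w_{\hat\imath}$ on $U$. Choose $g$ with $2t\le2^g<4t$. Then (9) gives $P_f(\Omega(g)^c)\le2^{-6t^2}\le e^{-t^2}$, which proves the first statement. The second follows by integration in $t$. ∎

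### 5.4 Proof of Theorem 3

For $\lambda\in\mathcal A$, put

$$t_\lambda=c_0\min\Big\{v_\lambda,\sqrt{2^{|\lambda|}\log(1+m)/n}\Big\},$$

where $c_0<(2L+2)^{-S}$ is a small constant to be chosen.

*The alternatives.* Descend from $\lambda$ along the cells whose left endpoint is the midpoint of $\Delta_\lambda$. Let $\mu$ be the first index on this path with $v_\mu\le t_\lambda$. By $R_3$ it exists, and

$$2^{-S}t_\lambda<v_\mu\le t_\lambda,\qquad 2^{-S(|\mu|-|\lambda|)}v_\lambda\le v_\mu\le c_0v_\lambda .$$

Hence $2^{|\mu|-|\lambda|}>2L+2$, so $\tilde\Delta_\mu$ lies in the interior of $\Delta_\lambda$. Let $\varepsilon$ be the sign of $\theta_\mu$, with $\varepsilon=1$ if $\theta_\mu=0$. Put

$$h_\lambda=-\varepsilon\,(|\theta_\mu|+v_\mu)\,2^{-|\mu|/2}\psi_\mu,\qquad g_\lambda=f+h_\lambda.$$

Only one coefficient changes, and its modulus rises from $|\theta_\mu|$ to $v_\mu$. By $R_1$, the envelope of $g_\lambda$ is at least that of $f$. So $g_\lambda$ satisfies the inequalities defining $\mathcal F(\Gamma)$.

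The $h_\lambda$ have disjoint supports and integral zero. Since $\|\psi_\mu\|_2=1$ and $|\tilde\Delta_\mu|\le(2L+1)2^{-|\mu|}$,

$$\frac{2^{-S}t_\lambda}{\sqrt{2L+1}}\le\|h_\lambda\|_\infty\le2Lt_\lambda\le2Lc_0M. \tag{13}$$

In the density model, $g_\lambda$ is a density as soon as $2Lc_0M\le m_f$.

*The mixture.* Let $\ell_\lambda$ be the likelihood ratio of $P_{g_\lambda}$ with respect to $P_f$. In the density and regression models respectively, $E_f\,\ell_\lambda\ell_{\lambda'}$ equals

$$\Big(1+\int\frac{h_\lambda h_{\lambda'}}f\Big)^n\qquad\text{and}\qquad\exp\Big(\sigma^{-2}\sum_{i=1}^nh_\lambda(i/n)h_{\lambda'}(i/n)\Big).$$

Both expressions equal $1$ if $\lambda\ne\lambda'$. For $\lambda=\lambda'$, we use

$$n\|h_\lambda\|_2^2\le4c_0^2\log(1+m)$$

and

$$\sum_ih_\lambda(i/n)^2\le4L^2t_\lambda^2\,(n2^{-|\lambda|}+1)\le4L^2c_0^2\big(\log(1+m)+M^2\big).$$

In both models, $E_f\ell_\lambda^2\le(1+m)^\alpha$ with $\alpha=Cc_0^2$, where $C$ may depend on $m_f$. Choose $c_0$ so that $\alpha\le\min(1,\eta^2)$. Then

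$$E_f\Big(\frac1m\sum_{\lambda\in\mathcal A}\ell_\lambda-1\Big)^2\le\frac{(1+m)^\alpha-1}m\le\alpha\le\eta^2.$$

The total variation distance between $P_f$ and $m^{-1}\sum_\lambda P_{g_\lambda}$ is thus at most $\eta$.

*Conclusion.* Consider the event that $\tilde I$ covers at least one $g_\lambda$. It has probability at least $\gamma$ under the mixture, hence at least $\gamma-\eta$ under $P_f$. With $P_f$-probability at least $2\gamma-1-\eta$, the band therefore covers both $f$ and some $g_\lambda$. In that case $\sup_{\Delta_\lambda}|\tilde I|\ge\|h_\lambda\|_\infty$, and (13) ends the proof. ∎

### 5.5 Proof of Theorem 4

Let $W'$ be defined as in (6), with $\log(1+m)$ in place of $\log((1+m)/|U|)$. Then

$$W_n(f,U)\le\sqrt{\log_2(2/|U|)}\;W'.$$

Let $(j,m)$ attain $W'$. Let $\mathcal A$ consist of the $m$ indices of $D_U$ at level $j$ with the largest envelope. Theorem 3, with $\eta=\gamma-1/2$, gives

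$$E_f\max_{\lambda\in\mathcal A}\sup_{x\in\Delta_\lambda}|\tilde I(x)|\ge cW'.$$

For $U=[0,1]$, this and Theorem 2 prove (i).

For (ii), it remains to locate the cells of $\mathcal A$. The set $D_U$ has elements at every level, and $v_\lambda\ge M2^{-S|\lambda|}$. Taking a level of order $\log_2 n/(1+2S)$ shows that $W'\ge cn^{-S/(1+2S)}$. On the other hand $m\le2^j$, so $W'^2\le2^j(j+1)/n$. Hence $2^j(j+1)\ge cn^{1/(1+2S)}$.

For large $n$, uniformly in $f$, we thus have $j>j_0$, $(R+1)2^{-j}\le\delta$ and $U\in\mathcal U$. The cells of $\mathcal A$ then lie within distance $\delta$ of $U$, and Theorem 2 gives (ii). ∎

### 5.6 Proof of Corollary 1

Here the constants may also depend on $s,c_1,C_1,l$ and, in the last part, on $f$.

#### 5.6.1 The envelope

We prove that

$$C_1b_\lambda\le v_\lambda\le Cb_\lambda. \tag{14}$$

By $S_1$, the left inequality implies $f\in\mathcal F(\Gamma^{\rm loc})$.

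Write $j=|\lambda|$ and $\delta_\lambda=2^{-j}+\operatorname{dist}(\Delta_\lambda,Z)$, so that $b_\lambda=2^{-jS}\delta_\lambda^{s-S}$. Let $\mathcal T$ consist of the roots and of the indices with $\operatorname{dist}(\Delta_\lambda,Z)\le2^{-j}$. This set is closed under taking parents. Define $p_\lambda=2^SC_12^{-js}$ on $\mathcal T$, and $p_\lambda=2^{-S}p_{\lambda^-}$ outside $\mathcal T$.

We check the hypotheses of Lemma 3(a). Clearly $p_\lambda\le M$ and $p_\lambda\le2^{-s_0}p_{\lambda^-}$. It remains to see that $p_\lambda\le G_\lambda(|\theta|)$ when $\lambda\in\mathcal T$ and $j\ge j_0+l$. Take $x\in Z$ within $2^{-j}$ of $\Delta_\lambda$, and let $\mu$ be given by $S_2$. Then $\operatorname{dist}(\Delta_\mu,\Delta_\lambda)\le(2^{l_0}+1)2^{-j}\le2^{l-j}$. So $G_\lambda(|\theta|)\ge Kc_12^{-js}\ge p_\lambda$, and Lemma 3(a) gives $v\ge p$.

On $\mathcal T$ we have $p_\lambda\ge C_1b_\lambda$. If $\lambda\notin\mathcal T$, let $i$ be the level of its last ancestor in $\mathcal T$. Then $\delta_\lambda\ge2^{-i-1}$, so

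$$C_1b_\lambda\le2^SC_12^{-is}2^{-S(j-i)}=p_\lambda .$$

This proves the left inequality in (14).

For the right inequality, note that $\delta_\lambda\le\delta_{\lambda^-}$, so $b_\lambda\ge2^{-S}b_{\lambda^-}$. For $\mu$ as in (3), we have $\delta_\lambda\le(2^l+2)\delta_\mu$ and $|\mu|\ge j-l$, so $b_\mu\le Cb_\lambda$. By $S_1$, it follows that $G_\lambda(|\theta|)\le Cb_\lambda$ for $j\ge j_0+l$. At the lower levels $M\le Cb_\lambda$, since $\delta_\lambda\le2$. Lemma 3(b) completes the proof of (14).

#### 5.6.2 The order of $W_n(f)$

Let

$$J=\Big\lfloor\frac{\log_2(n/H_n)}{1+2s}\Big\rfloor,\qquad\text{so that}\qquad2^{-Js}\asymp\sqrt{2^JH_n/n}\asymp(H_n/n)^{s/(1+2s)}.$$

Since $1\le H_n\le j_n+1$, we have $j_0\le J\le j_n$ for large $n$. Note that $\#Z_j\le\#Z_{j+1}\le2\,\#Z_j$ and $2^{j_n-J}\le2H_n$. Hence

$$\#Z_J\ge\max\Big\{1,\frac{2^{H_n}-1}{2H_n}\Big\},\qquad\log(1+\#Z_J)\ge cH_n.$$

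On $Z_J$ we have $b_\lambda=2^{-Js}$. By (14), the term $(J,\#Z_J)$ of (6) gives the lower bound for $W_n(f)$.

For the upper bound, suppose that $b_\lambda>2^{-Js}$. Then $j=|\lambda|<J$ and $2^j\operatorname{dist}(\Delta_\lambda,Z)<z_j$, where $z_j=2^{(J-j)s/(S-s)}$. There are at most $(2z_j+3)\,\#Z_{j_n}$ such indices at level $j$.

Consequently, each pair $(j,m)$ falls into one of two cases. In the first, $v^*_{j,m}\le C2^{-Js}$. In the second, $j<J$ and $m\le(2z_j+3)\,\#Z_{j_n}$, so that

$$2^j\log(1+m)\le C2^j(H_n+J-j)\le C'2^JH_n.$$

In both cases the term $(j,m)$ is at most $C(H_n/n)^{s/(1+2s)}$.

#### 5.6.3 Cusps

Let $f$ be given by (7). It is Hölder of order $s$, so $|\theta_\lambda|\le C2^{-js}$. If $\operatorname{dist}(\Delta_\lambda,Z)>2L2^{-j}$, then $|f^{(S)}|\le C\operatorname{dist}(\Delta_\lambda,Z)^{s-S}$ on $\tilde\Delta_\lambda$. Taylor's formula and the vanishing moments then give $|\theta_\lambda|\le C2^{-jS}\operatorname{dist}(\Delta_\lambda,Z)^{s-S}$. These two bounds prove $S_1$.

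Let $x\in Z$ and $h=2^{-i}$, and take $y\in[0,1]$ with $|y-x|=h$. Since $s<1$, we have $|f(y)-f(x)|\ge ch^s$ for large $i$. In (8), the first term and the levels with $|j-i|>e$ contribute at most

$$Ch+Ch^s\big(2^{-e(1-s)}+2^{-es}\big).$$

For a large fixed integer $e$ and all large $i$, this is at most $ch^s/2$. So some $\mu$ satisfies

$$i-e\le|\mu|\le i+e,\qquad\operatorname{dist}(\Delta_\mu,x)\le(L2^e+1)h,\qquad|\theta_\mu|\ge c'h^s.$$

Taking $j=i+e+1$ and $l_0$ large enough gives $S_2$. Finally $\#Z_j\le2q$, so $H_n$ is bounded. ∎

### 5.7 Proof of Corollary 2

*The rule.* Let $l$ be the smallest positive integer with $2^{ls_0}\ge2^{1+\rho/2}M_1/M_2$. Then $l\le C(1+\rho)$. Put

$$T_J(u)=\max_{J-\rho\le i\le J}\ \max_k\ 2^{(J-i)/2}u_{i,k}.$$

For $|\lambda|=j$ and $J=j-l$, define

$$G_\lambda(u)=M_1\Big(\min\big\{2^{-Js_0},\,T_J(u)/M_2\big\}\Big)^{j/J}$$

if $\max(J_0+\rho,l)\le J\le\log_2n$, and $G_\lambda=M_1$ otherwise.

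This family satisfies $R_1$. The map $T_J$ is $2^{\rho/2}$-Lipschitz. Since $j/J\le2$, the derivative of $y\mapsto y^{j/J}$ on $[0,2^{-Js_0}]$ is at most $2\cdot2^{-ls_0}$. By the choice of $l$, $R_2$ holds with $K=1$. Let $\Gamma$ be the rule generated by $G$.

*The class.* For $J$ in the above range, $A_1$ and $A_2$ give

$$M_22^{-Js}\le T_J(|\theta|)\le M_12^{\rho(s+1/2)}2^{-Js}. \tag{15}$$

The left inequality shows that $G_\lambda(|\theta|)\ge M_12^{-js}$, and this is also true when $G_\lambda=M_1$. Lemma 3(a), with $p_\lambda=M_12^{-|\lambda|s}$, gives $v_\lambda\ge p_\lambda\ge|\theta_\lambda|$. Thus $f\in\mathcal F(\Gamma)$.

*The diameter.* Both $G_\lambda(|\theta|)$ and $v_\lambda$ depend only on the level, and we write them $G_j$ and $v_j$. Put

$$z=\max(1,M_1/M_2)\,2^{\rho(s+1/2)},\qquad j^*=\rho+\Big\lfloor\frac{\log_2(n/\log n)}{1+2s}\Big\rfloor .$$

Iterating (2), we get

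$$v_{j^*}\le\max\Big\{M2^{-S(j^*-j_0)},\ \max_{j_0<j\le j^*}2^{-S(j^*-j)}G_j\Big\}.$$

We always have $G_j\le M_1$. Since $s\le S-1$, the first term and the terms with $j\le j^*/S$ are at most $C2^{-j^*s}$.

For $j^*/S<j\le j^*$ and large $n$, the integer $J=j-l$ lies in the range of (15), and $J\ge c\log n$. Hence

$$G_j\le M_1z^{1+l/J}2^{-js}\le Cz2^{-js},$$

because $(l/J)\log z\le C(1+\rho)^2/\log n$ is bounded. Altogether,

$$v_{j^*}\le Cz2^{-j^*s}\le C'2^{\rho/2}r_n(s).$$

In (6) with $U=[0,1]$, the terms of level at least $j^*$ are bounded by $v_{j^*}$. The other terms are bounded by $\sqrt{2^{j^*}j^*/n}\le C2^{\rho/2}r_n(s)$. So $W_n(f)\le C2^{\rho/2}r_n(s)$, and Theorem 2 concludes. ∎
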